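# No-Regret Planning with Optimal Realized Social Cost

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Calliess and Gordon showed that no-regret players and no-regret price setters together solve a multiagent planning problem: the *average* of their plans becomes socially optimal. The plans actually executed can nevertheless be poor in every round. We extend the guarantee to the executed plans, still assuming nothing about the agents except small external regret. Our mechanism fines each player for departing from her own average resource use, at a rate that grows linearly over the T rounds of play. If total regret stays below R, the accumulated excess social cost is O(√(RT)). If regret grows like t^α, it is O(T^{1/(2−α)}). The mechanism is told neither R nor α. Both bounds are optimal up to constant factors among all mechanisms with simultaneous moves and continuous payments, even those that know the regret bound. For the usual √t regret the optimal cost is thus Θ(T^{2/3}), whereas mechanisms without memory incur Ω(T^{5/6}). A second mechanism, which does not know T, makes the realized cost converge to the optimum for all no-regret agents.

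### Categories and Subject Descriptors

I.2.11 [**Artificial Intelligence**]: Distributed Artificial Intelligence

### General Terms

Algorithms, Economics, Theory

### Keywords

Multiagent planning, no-regret learning, mechanism design, social cost, lower bounds

## 1. INTRODUCTION

Suppose that k agents have private convex planning problems and share n resources whose overuse is penalized. Calliess and Gordon [8] coordinate such agents by assigning to each resource an *adversarial* agent who sets its price. Their main result (Theorems 3.3 and 3.4 of [8]) assumes only that every agent has no regret. It concludes that the averaged plans and prices approach the saddle points of a Lagrangian, and that the average value of this Lagrangian approaches the optimal social cost. The weak assumption matters, because a designer can seldom dictate which algorithm a selfish agent runs.

This result covers the **negotiation** setup, in which only the average plan is carried out. In the **online** setup every round's plan is carried out, and the Lagrangian is not the social cost. Overuse on one day and idleness on the next cancel in the Lagrangian, but society pays for both. Sec. 2.2 gives an example with bounded regret and constant excess cost in every round.

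Known remedies prescribe the learning algorithm, assume that the game is known, or require a stronger notion of regret (Sec. 5). We keep the hypothesis of [8] and add one payment: a fine on the distance between a player's current resource use and her past average.

The difficulty is that a fine with a moving center also penalizes every constant plan. A player may therefore build up *negative* regret and later spend it on erratic play. Our key observation is that this cannot happen if the fine rate grows linearly. A player's final average plan, played constantly, would then have been fined at most half of what she actually paid. Total regret therefore bounds total fines, and through them the fluctuation of the plans. Early fines are light enough for the average to approach the optimum, and we show that heavier later fines cannot drive it far from optimal.

The table gives the worst-case excess social cost over T rounds when regret is O(√t), as it is for Greedy Projection [20].

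| Mechanism | Excess cost | Where |
|---|---|---|
| Calliess and Gordon [8] | Θ(T) | Sec. 2.2 |
| Best mechanism without memory | Θ(T^{5/6}) | Sec. 6.2 |
| Growing fines | O(T^{2/3}) | Thm. 3.3 |
| Every payment mechanism | Ω(T^{2/3}) | Thm. 6.2 |

The same growing fines are optimal for every regret exponent at once. They do use the horizon T. Thm. 3.5 dispenses with the horizon and obtains, without a rate, both conclusions of [8] together with convergence of the realized cost.

## 2. PRELIMINARIES

An agent who plays x_1, x_2, … against cost functions Γ_1, Γ_2, … has *regret*

$$\sum_{s\le t}\Gamma_s(x_s)-\min_x\sum_{s\le t}\Gamma_s(x)$$

at time t. Here Γ_s(x) is what action x would have cost in round s, with the history and the other agents' actions held fixed. The agent has *no regret* if this quantity is at most o(t).

### 2.1 Model and Notation

We use the model of [8]. Player P_i chooses a plan p_i from a compact convex set F_i and has intrinsic cost ⟨c_i,p_i⟩. Both F_i and c_i are private. She places load ⟨l_{ji},p_i⟩ on resource j. For a joint plan p in F = F_1×⋯×F_k, the overuse of resource j is ν_j(p) = Σ_i⟨l_{ji},p_i⟩ − y_j, and the social cost is

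$$\omega(p)=\langle c,p\rangle+\sum_j\beta_j(\nu_j(p)).$$

Each penalty β_j is convex and vanishes on (−∞,0]. Its conjugate β_j^* has domain [0,u_j] and is continuous there, so β_j is u_j-Lipschitz. Let p^* minimize ω, and put ω^* = ω(p^*).

Adversary A_j chooses a price a^j ∈ [0,u_j]. The Lagrangian

$$\Omega(p,a)=\langle c,p\rangle+\sum_j\big(a^j\nu_j(p)-\beta_j^*(a^j)\big)$$

is affine in p and concave in a, and max_a Ω(p,a) = ω(p).

In the *price game* of [8], all agents move simultaneously. Player P_i bears cost ⟨c_i,p_i⟩ + Σ_j a^j⟨l_{ji},p_i⟩, less a nonnegative rebate that depends only on a. These costs sum to Ω(p,a). Adversary A_j earns a^jν_j(p) − β_j^*(a^j) − β_j(ν_j(p)).

From now on p_t and a_t denote the joint actions in round t, and p̄_t and ā_t their averages over rounds 1,…,t. We study

$$\mathrm{Loss}(T)=\sum_{t=1}^T\big(\omega(p_t)-\omega^*\big).$$

We measure differences of plans by the seminorm

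$$\|v\|=\sum_{i,j}u_j\,|\langle l_{ji},v_i\rangle|,$$

and write M for the diameter of F in it. The total penalty Σ_j β_j(ν_j(p)) is 1-Lipschitz in this seminorm.

### 2.2 Why averages are not enough

Take one player with F = [0,2] and intrinsic cost −p, and one resource with ν(p) = p−1 and β(ν) = 2 max{0,ν}. Then ω(p) − ω^* = |p−1|.

Let the price always be 1, and let the player alternate between 0 and 2. Her regret is zero, and the adversary's is at most 1. As the theorems of [8] predict, p̄_T tends to the optimum and the average of Ω tends to ω^*. Yet Loss(T) = T, and the adversary runs a deficit of T.

## 3. PROBLEM TRANSFORMATION

### 3.1 Introduction of growing fines

Fix a horizon T and a number κ ∈ (0,1]. The choice κ = 1 gives the best bound on social cost; smaller values give more accurate prices. In round t the agents play the price game, and in addition P_i pays A_j the fine

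$$f_t\,u_j\,\big|\langle l_{ji},\,p_{i,t}-\bar p_{i,t-1}\rangle\big|,\qquad f_t=\kappa\,\frac{t-1}{T}. \tag{1}$$

There is no fine in round 1, and for notation we set p̄_0 = p̄_1. The total fine on a joint plan q is φ_t(q) = f_t‖q − p̄_{t−1}‖.

Each player still faces an online convex program in her own plan, with a Lipschitz constant independent of T. Greedy Projection therefore still gives her O(√t) regret. The fines do not depend on current prices, so they do not enter the adversaries' regrets.

### 3.2 Learning in the fined game

#### 3.2.1 Two synthesized agents

Following [8], we aggregate each side of the game. Let R_P(t) and R_A(t) be the sums of the players' and the adversaries' regrets, with fines included, and let R(t) = R_P(t) + R_A(t). The first lemma is the standard saddle-point argument [8, 12] with fines carried along.

**Lemma 3.1.** *Let each φ_s be a sum of individual fines, each a function of one player's plan that is fixed before round s. For every t and q ∈ F,*

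$$t\,\omega(\bar p_t)+\sum_{s\le t}\varphi_s(p_s)\;\le\; t\,\Omega(q,\bar a_t)+\sum_{s\le t}\varphi_s(q)+R(t). \tag{2}$$

*The same holds with ω(q) in place of Ω(q,ā_t).*

*Proof.* Comparing each player with the constant plan q_i and summing gives

$$\sum_{s\le t}\big[\Omega(p_s,a_s)+\varphi_s(p_s)\big]\le\sum_{s\le t}\big[\Omega(q,a_s)+\varphi_s(q)\big]+R_P(t).$$

The terms of Ω that involve a^j are exactly the terms of A_j's revenue that do. Since Ω is affine in p,

$$\sum_{s\le t}\Omega(p_s,a_s)=\max_a\sum_{s\le t}\Omega(p_s,a)-R_A(t)=t\,\omega(\bar p_t)-R_A(t). \tag{3}$$

Finally, Σ_s Ω(q,a_s) ≤ tΩ(q,ā_t) ≤ tω(q) by concavity in a. □

For the fines (1), put d_t = ‖p_t − p̄_{t−1}‖ and Φ_t = Σ_{s≤t} f_s d_s. Thus Φ_t is the total fine paid by time t. We will use

$$\|\bar p_t-\bar p_{t-1}\|\le d_t/t,\qquad S_t:=\sum_{s\le t}f_s=\tfrac12\,t f_t. \tag{4}$$

**Lemma 3.2.** *Under the fines (1), for all t ≤ T:*

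*(a) Φ_t ≤ 2R(t). In particular R(t) ≥ 0.*

*(b) If m ≤ t ≤ 2m, then ω(p̄_t) ≤ ω(p̄_m) + 2R(t)/t.*

*Proof.* Let m ≤ t ≤ 2m. We bound the fines on the constant plan p̄_m. For the first m rounds, (4) and an exchange of sums give

$$\sum_{s\le m}\varphi_s(\bar p_m)\le\sum_{s\le m}f_s\sum_{v=s}^m\frac{d_v}{v}=\sum_{v\le m}\frac{S_v}{v}\,d_v=\tfrac12\Phi_m .$$

For m < v ≤ t we have t(t−1) ≤ 4m² ≤ 4v(v−1), so S_t ≤ 4S_v. Hence

$$\sum_{s=m+1}^t\varphi_s(\bar p_m)\le\sum_{s=m+1}^tf_s\sum_{v=m+1}^{s-1}\frac{d_v}{v}=\sum_{v=m+1}^t\frac{S_t-S_v}{v}\,d_v\le\tfrac32(\Phi_t-\Phi_m).$$

Lemma 3.1 with q = p̄_m now yields

$$t\big(\omega(\bar p_t)-\omega(\bar p_m)\big)\le R(t)+\tfrac12\Phi_t-\Phi_m .$$

Taking m = t proves (a). Substituting (a) and Φ_m ≥ 0 proves (b). □

#### 3.2.2 Social optimality of the executed plans

Our main theorem holds for every sequence of actions, however it was generated.

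**Theorem 3.3.** *Let t_ℓ = ⌈T/2^ℓ⌉. Under the fines (1), for every integer L ≥ 0,*

$$\mathrm{Loss}(T)\;\le\;\frac52\,M\,t_L+\frac{10\,T}{\kappa}\sum_{\ell=0}^{L}\frac{R(t_\ell)}{t_\ell}. \tag{5}$$

*The fines paid total at most 2R(T). Moreover, for every t ≤ T,*

$$\omega(\bar p_t)-\min_{q\in F}\Omega(q,\bar a_t)\;\le\;\frac{R(t)}{t}+\frac{\kappa M t}{2T}. \tag{6}$$

*Proof.* The bound on the fines is Lemma 3.2(a). Inequality (6) follows from (2), because fines are nonnegative and Σ_{s≤t} φ_s(q) ≤ MS_t.

Write Q for the sum in (5), and note that t_{ℓ+1} ≤ t_ℓ ≤ 2t_{ℓ+1}.

*The final average is good.* Apply (6) at time t_L, using min_q Ω(q,a) ≤ ω^* for every a. Then apply Lemma 3.2(b) along t_L, t_{L−1}, …, t_0 = T. This gives

$$\omega(\bar p_T)-\omega^*\le \frac{Mt_L}{2T}+2Q. \tag{7}$$

*The total deviation is small.* For t_{ℓ+1} < v ≤ t_ℓ we have f_v ≥ κt_ℓ/(2T). By Lemma 3.2(a), the d_v in this range sum to at most 4TR(t_ℓ)/(κt_ℓ). Each of the first t_L deviations is at most M. Therefore

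$$\sum_{v\le T}d_v\le Mt_L+4TQ/\kappa. \tag{8}$$

*The executed plans stay near the final average.* By (4),

$$\sum_{t\le T}\|p_t-\bar p_T\|\le\sum_{t\le T}\Big(d_t+\sum_{v=t}^T\frac{d_v}{v}\Big)=2\sum_{v\le T}d_v .$$

The intrinsic cost is linear and the total penalty is 1-Lipschitz, so

$$\mathrm{Loss}(T)\le T\big(\omega(\bar p_T)-\omega^*\big)+\sum_{t\le T}\|p_t-\bar p_T\|. \tag{9}$$

Inserting (7) and (8), and using κ ≤ 1, gives (5). □

The integer L appears only in the analysis, so it may be chosen after the regrets are known.

**Corollary 3.4.** *(a) If R(t) ≤ R for all t ≤ T, where 0 < R ≤ κMT/4, then*

$$\mathrm{Loss}(T)\le 15\sqrt{MRT/\kappa}+3M .$$

*(b) If R(t) = O(t^α) with 0 ≤ α < 1, then Loss(T) = O(T^{1/(2−α)}) for fixed M and κ.*

*Proof.* (a) The right side of (5) is at most (5/2)M + (5/2)MT/2^L + 20·2^L R/κ. Choose 2^L within a factor √2 of √(κMT/(8R)). The assumption on R allows this with L ≥ 0.

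(b) Choose h = T/2^L within a factor 2 of T^{1/(2−α)}. The sum in (5) is dominated by a geometric series of total O(h^{α−1}). So the loss is O(h + Th^{α−1}) = O(h). □

The bound in (a) depends on the numbers of players and resources, the dimensions and the intrinsic costs only through M and R.

#### 3.2.3 An unknown horizon

When play never ends we use a quadratic fine with a slowly moving center. Let Xp ∈ ℝ^{kn} have coordinates u_j⟨l_{ji},p_i⟩, and let |·| be the Euclidean norm, so that ‖v‖ ≤ √(kn)|Xv|. Put w_1 = 0 and

$$\varphi_t(q)=\tfrac12|Xq-w_t|^2,\qquad w_{t+1}=w_t+\gamma_t(Xp_t-w_t),\qquad \gamma_t=\frac1{t\ln(t+2)}. \tag{10}$$

Player P_i pays the term with index (i,j) to A_j.

**Theorem 3.5.** *Under the fines (10), suppose that every agent has no regret. Then Loss(T) = o(T), and the fines paid total o(T). In addition, (p̄_T,ā_T) converges to the set of saddle points of Ω, and the average of Ω(p_t,a_t) converges to ω^\*.*

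*Proof.* Let D > 0 bound the diameter of the convex hull of XF ∪ {0}, which contains every w_t. Define the closed convex function G(x) = min{ω(p) : p ∈ F, Xp = x}, equal to +∞ outside XF. Let

$$\Psi(w)=\min_x\big[G(x)+\tfrac12|x-w|^2\big]$$

be its Moreau envelope, and let π(w) be the minimizer. We use the following standard facts [4]. The function Ψ is convex, with 1-Lipschitz gradient w − π(w). The map π is 1-Lipschitz. For all x,

$$G(x)+\tfrac12|x-w|^2\ge\Psi(w)+\tfrac12|x-\pi(w)|^2. \tag{11}$$

Also Ψ ≥ ω^*, with equality at Xp^*.

*Step 1: the loads follow π(w_t).* We have Σ_{t≤T}|w_t − w_T| ≤ DΣ_{s<T} sγ_s = o(T). Replacing w_t by w_T changes a fine by at most D|w_t − w_T|. So Lemma 3.1 gives

$$\omega(\bar p_T)+\frac1{2T}\sum_{t\le T}|Xp_t-w_T|^2\le\min_q\Big[\Omega(q,\bar a_T)+\tfrac12|Xq-w_T|^2\Big]+o(1)\le\Psi(w_T)+o(1). \tag{12}$$

Split the mean square on the left into |Xp̄_T − w_T|² and the variance of the points Xp_t. By (11) at x = Xp̄_T, the left side is at least

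$$\Psi(w_T)+\frac1{2T}\sum_{t\le T}|Xp_t-\pi(w_T)|^2 .$$

The last sum is therefore o(T). Since π is 1-Lipschitz, the numbers e_t = |Xp_t − π(w_t)|² also satisfy Σ_{t≤T} e_t = o(T).

*Step 2: Ψ(w_t) tends to ω^\*.* Put h_t = Ψ(w_t) − ω^*. Convexity gives |∇Ψ(w_t)| ≥ h_t/D. Write Xp_t − w_t = −∇Ψ(w_t) + (Xp_t − π(w_t)). Smoothness of Ψ then gives

$$h_{t+1}\le h_t-\frac{\gamma_th_t^2}{2D^2}+\gamma_tb_t,\qquad b_t=\tfrac12(e_t+\gamma_tD^2).$$

Let η_m = sup_{t≥m} t^{−1}Σ_{s≤t} b_s, which tends to 0. Since γ_t decreases and mγ_m ≤ 1, summation by parts gives

$$\sum_{t=m}^N\gamma_tb_t\le\eta_m\Big(N\gamma_N+\sum_{t=m}^{N-1}t(\gamma_t-\gamma_{t+1})\Big)\le\eta_m\Big(1+\sum_{t=m}^N\gamma_t\Big).$$

Fix ξ > 0, and consider any m so large that η_m ≤ min{ξ, ξ²/(4D²)}. If h_t ≥ ξ throughout [m,N], then

$$h_{N+1}\le h_m+\xi-\frac{\xi^2}{4D^2}\sum_{t=m}^N\gamma_t .$$

As Σγ_t diverges, every such run is finite. As |h_{t+1} − h_t| → 0, every sufficiently late maximal run begins with h_m ≤ 2ξ, and so stays below 3ξ. Hence h_t → 0.

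*Step 3: conclusions.* The right side of (12) now tends to ω^*. So ω(p̄_T) → ω^* and Σ_{t≤T}|Xp_t − w_T|² = o(T). It follows that the fines total o(T), that |Xp̄_T − w_T| → 0, and, by (9), that Loss(T) = o(T).

For q ∈ F and λ ∈ (0,1], substitute (1−λ)p̄_T + λq in the minimum in (12). Since Ω(p̄_T,ā_T) ≤ ω(p̄_T), we get, uniformly in q,

$$\omega(\bar p_T)-\Omega(q,\bar a_T)\le\lambda D^2/2+o(1)/\lambda .$$

Letting T → ∞ and then λ → 0 shows that the duality gap vanishes. By continuity and compactness, (p̄_T,ā_T) approaches the set of saddle points. Finally, by (3) and Ω ≤ ω, the average of Ω(p_t,a_t) lies between ω^* − R_A(T)/T and ω^* + Loss(T)/T. □

### 3.3 Communication costs

Neither mechanism adds a message to the price game. Both P_i and A_j already know P_i's load on resource j, and each can compute the fine by storing one more number. The locality savings described in [8] remain available.

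## 4. DESIGN GOALS

Calliess and Gordon establish their design goals for negotiation. We obtain counterparts for online play.

**Convergence to Nash equilibrium.** At (p̄_T,ā_T), the agents' best unilateral gains in the price game sum to the duality gap. This gap vanishes under (10). Under (1) it is at most R(T)/T + κM/2. For regret O(t^α), the choice κ = 1/ln T makes it vanish, at the expense of at most a factor ln T in the loss.

**Budget balance.** The adversaries' total revenue is Σ_t[Ω(p_t,a_t) − ω(p_t)] plus the fines. It is at most the fines, and by (3) it is at least −Loss(T) − R_A(T). So it is o(T) in absolute value under (10), and under (1) when all regrets are O(t^α). Sec. 2.2 shows that this can fail without fines.

**Individual rationality.** As in [8], a player who stays out uses a plan with no loads. Under (1), comparing with that plan shows that participation costs her at most her average regret plus κM_i/2 per round, where M_i is the diameter of F_i.

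Under (10) the excess is o(1). Indeed, her average plan incurs vanishing fines, so she does as well as that plan up to o(1). That plan is in turn an o(1)-best response to ā_T, because the duality gap vanishes.

**Efficiency.** Every term of Loss(T) is nonnegative. Hence the executed plan is more than ξ from optimal in at most Loss(T)/ξ rounds. Sec. 6 shows that the bounds of Corollary 3.4 cannot be improved.

## 5. RELATED WORK

It is well known that no-regret play in a zero-sum game can stay far from equilibrium while its average converges [3]. One response is to design particular learners whose iterates converge, and rates of order 1/t are known [6, 7]. Likewise, accelerated methods solve resource sharing and packing problems at rates close to 1/t [10, 11]. These rates are faster than ours, but every participant must run the prescribed update. Thm. 6.2 shows that a regret bound alone cannot deliver them.

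For arbitrary no-regret learners, robust price-of-anarchy bounds control realized cost up to a constant factor [17]. In routing with infinitesimal agents and latencies of bounded slope, most rounds are near equilibrium [5]; our agents are atomic and our penalties may have kinks. Healy and Mathevet obtain stable mechanisms under curvature assumptions [14]. Recent work on uniform-price mechanisms studies the efficiency of equilibria for one divisible resource [9].

One could also set each price to the marginal penalty after seeing the loads. The loss is then bounded by the regret of players who ignore their own effect on the current price. That is a different hypothesis from no regret in the game being played.

The closest work is on *steering* no-regret learners with payments. Zhang et al. [18] assume a mediator who knows the game. Zhang, Lin, Chen and Sandholm [19] remove this assumption for finite normal-form games. They send signals, require low regret for each signal, and use a number of rounds polynomial in the size of the game. Their games need not be convex. For convex planning we need no signals, never estimate a cost function, and obtain matching bounds.

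A simple alternative to our mechanism is to run [8] for m rounds and then enforce p̄_m with a heavy fine. This attains the orders in Corollary 3.4 if m is tuned to the regret bound. It has linear loss against players who waste the first m rounds, although their regret is only O(m). The fines (1) need no such tuning.

Several ingredients are borrowed. Penalizing distance from a moving reference point underlies the proximal point method [16] and payoff perturbation in games [1, 15], and (10) is a slow proximal iteration. Increasing penalties centered at successive estimates appear in recursive regularization [2]. The exchange of sums in Lemma 3.2 is a weighted Hardy inequality. To our knowledge, the growing fine, its analysis for arbitrary learners, and the lower bounds below are new.

## 6. HARD INSTANCES

A *payment mechanism* may add finitely many auxiliary agents and give every agent a fixed compact metric space of messages. A player's action is a plan and a message. Before each round, the mechanism announces a continuous payment for each agent as a function of all current actions. The announcement may depend on the whole history and on T. The agents then move simultaneously, and the chosen plans are executed. An agent's cost is her payment plus her intrinsic cost, if any. Any share of the penalties that she bears counts as part of the payment. The price game and both of our mechanisms have this form.

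Since stage games are now arbitrary, we allow independent mixed strategies, which the mechanism observes after each round. Costs, regrets and the loss are evaluated in expectation. Thm. 3.3 and Corollary 3.4 hold in this model with the same proofs: form p̄_t and ā_t from the mean actions, and let d_t be the expected distance of the plan from p̄_{t−1}.

Our instances have two players and one resource. The players choose loads x_1, x_2 ∈ [0,1], with intrinsic costs −(1+θ)x_1 and −x_2. The penalty is 2 max{0, x_1+x_2−1}. Only the *type* θ ∈ [−1,1] is hidden from the mechanism. We have M = 4 and

$$\omega(x)-\omega^*=|x_1+x_2-1|+\max\{\theta,0\}-\theta x_1. \tag{13}$$

A *split profile* with types λ, λ′ is a mixed profile with two properties. First, P_1 mixes equally between a best response for type λ and a best response for type λ′. Second, every other agent plays a best response.

Glicksberg's theorem [13] states that a game with finitely many agents, compact metric action spaces and continuous costs has a mixed Nash equilibrium. Applying it with P_1 replaced by two equally likely copies shows that split profiles exist. In a sequence of split profiles, every agent other than P_1 has nonpositive regret.

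**Lemma 6.1.** *In a split profile, let μ, μ′ be the mean loads of the two best responses. Let ρ(θ) be P_1's one-round regret when her true type is θ. Then:*

*(a) (λ−λ′)(μ−μ′) ≥ 0, and both ρ(λ) and ρ(λ′) are at most half this number.*

*(b) ρ(θ) ≤ max{|θ−λ|, |θ−λ′|} for every θ.*

*(c) E|x_1+x_2−1| ≥ |μ−μ′|/2.*

*Proof.* Let C_θ be P_1's expected cost against the others, so that C_θ = C_0 − θE x_1. For the two best responses σ, σ′,

$$0\le C_\lambda(\sigma')-C_\lambda(\sigma)=C_{\lambda'}(\sigma')-C_{\lambda'}(\sigma)+(\lambda-\lambda')(\mu-\mu')\le(\lambda-\lambda')(\mu-\mu').$$

Type λ plays σ′ half the time. This and symmetry prove (a). Changing the type from λ to θ changes any cost difference by at most |θ−λ|, which gives (b). For (c), condition on which best response is used and apply Jensen's inequality; x_2 is independent of that choice. □

### 6.1 Arbitrary mechanisms

**Theorem 6.2.** *Let Δ be positive and nondecreasing, with Δ(t)/t nonincreasing. Let m be a positive integer with b := Δ(m)/m ≤ 1. For every payment mechanism there are θ ∈ {−b,b} and a play in which P_1's regret is at most Δ(t) at every time t, all other regrets are nonpositive, and*

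$$\mathrm{Loss}(T)\ge\tfrac12\min\{m-1,\;T\Delta(m)/m\}.$$

*Proof.* In round t, play a split profile with types b and −b, and let g_t ∈ [0,1] be the difference of its two means. Continue until Σ_s g_s first exceeds m−1. In all later rounds, play a Nash equilibrium for the true type.

By Lemma 6.1(a), a split round adds at most bg_t to P_1's regret, whichever of ±b is her type. Her regret at time t is thus at most b·min{t,m} ≤ Δ(t).

If the sum exceeds m−1 by time T, then Loss(T) ≥ (m−1)/2 by Lemma 6.1(c) and (13). Otherwise the play is identical for both types. By (13), their excess costs then sum to at least b in every round, so one of them has loss at least bT/2. □

Taking Δ ≡ R with 1 ≤ R ≤ T and m = ⌈√(RT)⌉ + 1 gives loss Ω(√(RT)). Rescaling all costs turns this into Ω(√(MRT)) for M/4 ≤ R ≤ MT/4. Taking Δ(t) = t^α and m = ⌈T^{1/(2−α)}⌉ + 1 gives Ω(T^{1/(2−α)}). Both parts of Corollary 3.4 are therefore tight for κ = 1.

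### 6.2 Mechanisms without memory

A mechanism is *memoryless* if it announces the same game in every round, as in [8]. The game may depend on T, and its auxiliary agents may learn.

**Theorem 6.3.** *Let r > 0 and ε = min{1/200, r^{1/3}/14}. For every memoryless payment mechanism there are a type θ and two profiles whose mean excess cost exceeds ε, such that alternating between them gives P_1 regret at most rt + 1/2 at every time t and gives all other agents nonpositive regret.*

*Proof.* Put b = 32ε and δ = 2ε ≤ 1/100. All profiles below are split profiles with types in [−b,b], and θ also lies in this interval. By Lemma 6.1(b), one round adds at most 2b ≤ 1/2 to the regret. So it suffices to find a pair with mean excess cost above ε and with two-round regret at most 2r. Suppose there is none.

Consider two profiles in which P_1 has overall mean loads z, z′ and one-round regret functions ρ, ρ′. Choose any λ, λ′ ∈ [−b,b], and let θ = (λ+λ′)/2. Against a constant action with load x, her regret over the two rounds is at most

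$$\rho(\lambda)-(\theta-\lambda)(z-x)+\rho'(\lambda')-(\theta-\lambda')(z'-x)=\rho(\lambda)+\rho'(\lambda')+\tfrac12(\lambda'-\lambda)(z'-z). \tag{14}$$

*Profiles with prescribed means.* For v ∈ [1/4,3/4], give the two copies of P_1 the targets v−δ and v+δ. Let each copy's type be chosen from [−b,b] by a new agent who minimizes type × (load − target). Take a mixed equilibrium of this enlarged game. Costs are affine in the types, so we may replace each type by its mean. We obtain a split profile in which a copy whose mean is below its target has type b, and a copy whose mean is above its target has type −b.

*Neither type is ±b.* Suppose that one copy has type b. Its mean is then at most v+δ. If the other copy also has type b, its mean is at most v+δ too, and ρ(b) = 0. Otherwise the other copy's mean is at least v−δ, and by Lemma 6.1(a) it is at most the first copy's mean. In both cases z ≤ 3/4+δ and ρ(b) ≤ 2bδ.

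Pair this profile with a Nash equilibrium for type b/2. By our supposition, applied to that equilibrium paired with itself, its excess cost is at most ε. So (13) gives z′ ≥ 15/16, and z′−z ≥ 1/6. With λ = b and λ′ = b/2, expression (14) is at most 2bδ − b/24 < 0. But at θ = 3b/4 the pair has mean excess cost at least

$$\tfrac12\cdot\tfrac{3b}{4}\,(1-z)\ge 12\varepsilon\cdot0.24>\varepsilon,$$

a contradiction. Type −b is excluded symmetrically.

*The types must rise quickly.* The two means are therefore exactly v−δ and v+δ, and the corresponding types satisfy λ_−(v) ≤ λ_+(v). Let τ(v) be their midpoint and s(v) their difference. By Lemma 6.1, the regret at either type is at most δs(v). Also, the excess cost is at least δ > ε for every θ.

Pair the profiles for v and v′ = v+4δ, with λ = λ_+(v) and λ′ = λ_−(v′). Their excess cost is above ε, so (14) must exceed 2r:

$$2r<\delta s(v)+\delta s(v')+2\delta\big(\lambda_-(v')-\lambda_+(v)\big)=2\delta\big(\tau(v')-\tau(v)\big).$$

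The interval [1/4,3/4] holds ⌊1/(8δ)⌋ ≥ 1/(9δ) such steps, and τ stays in [−b,b]. Hence r < 18bδ² = 2304ε³. This contradicts r ≥ 14³ε³ = 2744ε³. □

With r = 1/(2√T), the regret is at most √t for all t ≤ T, and the loss is Ω(T^{5/6}). The theorem also shows that the exponent 1/3 in average regret cannot be exceeded without memory.

Ordinary quadratic regularization attains this bound. Add the constant fine (η/2)|Xp|² to the price game, and let r = R(T)/T. Lemma 3.1 with q = p̄_T bounds the variance of the points Xp_t by 2r/η. With q = p^*, it gives ω(p̄_T) − ω^* ≤ r + O(η). By (9), the loss per round is O(r + η + √(r/η)). For r = O(T^{−1/2}) and η = T^{−1/6}, the total is O(T^{5/6}).

## 7. DISCUSSION

Small external regret suffices to make the executed plans of a multiagent system nearly optimal, once the mechanism remembers each player's average load. With a known horizon, one fine schedule achieves the best possible order of loss for every regret exponent, and the fines collected are at most twice the total regret.

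Three limitations remain. We prove no rate for the mechanism that does not know the horizon. Our lower bounds concern mechanisms that act through payments on simultaneously chosen plans, so a mechanism allowed to override plans might do better. Finally, as in [8], no regret is an assumption about behavior. A far-sighted player may gain by influencing future prices and fines, and incentive compatibility in that sense remains open for these mechanisms.
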